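# Fast Rates for Learning Kernels with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel can be learned by reweighting random features to align them with the labels. Sinha and Duchi proved that, with $n$ examples and $N$ features, this procedure approaches the best alignment in a divergence ball at rate $n^{-1/2}+(\log N/N)^{1/2}$. We show that the same procedure converges faster with the usual random Fourier features. For a $\chi^2$ ball of radius $\rho$, its error is $O\big((1+\rho)^2/n+\sqrt{(1+\rho)/N}\big)$ for every data distribution, frequency distribution and dimension. No margin condition is needed, because the random phase of the features supplies one. We determine the minimax rate jointly in $n$, $N$ and large $\rho$ for every power divergence of order $k>1$. At a fixed radius, the rate in $n$ is $n^{-1}$ for $k\le 3$ and $n^{-(3k-1)/(4k-4)}$ for $k>3$. The expected shortfall due to sampling features is of order $N^{-(k-1)/k}$. Without the phase, no method beats the square-root rates.

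## 1 Introduction

The quality of a kernel machine depends on its kernel. Random features [11] express a kernel as an average over a distribution, which turns the choice of a kernel into the choice of a distribution. Sinha and Duchi [12] used this to build a simple supervised method. They sample features from a base distribution and reweight them, within a divergence ball, to maximize alignment with the labels. Their main theorem shows that the learned kernel has nearly optimal population alignment.

That theorem rests on uniform convergence of the empirical alignment, an argument that cannot give a rate faster than $n^{-1/2}$. Maximizing a function can be easier than estimating it, but usually only under an assumption that rules out near-ties. We show that the features $\cos(\omega^Tx+b)$ need no such assumption. Given the frequency $\omega$, the alignment of a feature has an arcsine law under the uniform phase $b$, whatever the data distribution. This fact improves both the data term and the feature term, and lower bounds show that the resulting rates are exact. We also give the optimal bound for arbitrary bounded features, which covers the full setting of [12] and measures what the phase contributes.

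### 1.1 Related work

We first recall the guarantee to be improved. Let $T(Q)$ be the population alignment of the kernel with feature distribution $Q$, let $T^\star$ be its supremum over the ball, and let $\widehat Q$ be the learned distribution. For the divergence generated by $t^k-1$ with $k\ge2$ and radius $\rho\ge1$, Theorem 1 of [12] gives, at constant confidence,

$$|T(\widehat Q)-T^\star|=O\Big(\sqrt{\rho/n}+\sqrt{\rho\log(2N)/N}\Big).\tag{1}$$

Later work addresses the two terms separately. For the first, Letarte, Morvant and Germain [7], building on [8], give PAC-Bayesian deviation bounds of order $\sqrt{\mathrm{KL}/n}$. These make the dependence on $\rho$ logarithmic. (The arXiv version of [7] also displays a deviation bound of order $n^{-(1-1/k)}$ for $k>2$. We do not use it as a benchmark, since it conflicts with the central limit theorem at the fixed distribution $Q=P_0$.)

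The second term is the error in estimating a distributionally robust expectation. Duchi and Namkoong [4] identify its exponent as $\min\{1/2,1-1/k\}$, and Li [10] treats general divergences. Levy et al. [9] bound the bias by $O(\sqrt{(1+\rho)\log N/N})$ for $k=2$, and by $O(1/N)$ if the quantile function is Lipschitz. Our use of rank-based weights follows their reduction to mixtures of conditional values-at-risk.

Fast rates for plug-in decisions are known under margin conditions [1, 5], and for curved feasible sets when the objective stays away from degeneracy [6, 14]. Yang and Yuan [14] characterize local regret through second differences of the support function, a quantity that we also use. The identification of alignment with a squared Fourier transform appears in [3].

Our contribution is a fast rate that is uniform over all data distributions, including nearly degenerate ones, together with its exact dependence on the radius and the order of the divergence.

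## 2 Problem and approach

Let $(x^i,y^i)$, $i\le n$, be i.i.d. copies of $(X,Y)$. Let $\phi(x,w)\in[-1,1]$ be a feature map, and set $K_Q(x,x')=\int\phi(x,w)\phi(x',w)\,dQ(w)$. We write $Q[g]=\int g\,dQ$. Given a similarity $S\in[-1,1]$, which is a function of two observations, define the population and empirical scores

$$a(w)=\mathbb E[S\,\phi(X,w)\phi(X',w)],\qquad \widehat a(w)=\frac1{n^2}\sum_{i,j}S_{ij}\phi(x^i,w)\phi(x^j,w).$$

The expectation is over two independent observations. The alignment of $K_Q$ is $T(Q)=Q[a]$.

Fix $k>1$, $\rho>0$ and a base distribution $P_0$. Draw $w^1,\dots,w^N$ i.i.d. from $P_0$, independently of the data. The population and sampled balls are

$$\mathcal P=\Big\{Q\ll P_0: P_0\big[(dQ/dP_0)^k\big]\le1+\rho\Big\},\qquad \mathcal P_N=\Big\{\sum_m q_m\delta_{w^m}:\frac1N\sum_m(Nq_m)^k\le1+\rho\Big\},$$

where $Q$ is a probability measure and $q$ a probability vector. Their support functions are $V(g)=\sup_{Q\in\mathcal P}Q[g]$ and $V_N(g)=\max_{Q\in\mathcal P_N}Q[g]$. Thus $T^\star=V(a)$.

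Throughout, $\widehat Q$ is any measurable choice of an element of $\mathcal P_N$ with

$$\widehat Q[\widehat a]\ge V_N(\widehat a)-2/n.\tag{2}$$

The terms $i=j$ contribute at most $1/n$ to $\widehat a$ in absolute value. Hence (2) covers both the program solved in [12], which keeps these terms, and the maximizer in their theorem, which drops them.

**The random-phase model** In this model $S_{ij}=y^iy^j$ with labels in $[-1,1]$. The feature parameter is $w=(\omega,b)$, where under $P_0$ the phase $b$ is uniform on $[0,2\pi)$ and independent of $\omega$. The features are

$$\phi(x,(\omega,b))=\psi_1(x,\omega)\cos b+\psi_2(x,\omega)\sin b,\qquad \psi_1^2+\psi_2^2\le1.$$

The laws of $\omega$ and $(X,Y)$ are arbitrary. The main example is $\cos(\omega^Tx+b)$, used for the Gaussian kernel in [12, Section 4.1]. As in that paper, $Q$ reweights frequency and phase jointly.

In this model $a=\mu^2$ and $\widehat a=\widehat\mu^2$, where $\mu(w)=\mathbb E[Y\phi(X,w)]$ and $\widehat\mu$ is its sample average. Both scores are therefore *phase functions*, by which we mean functions of the form

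$$g(\omega,b)=r(\omega)^2\cos^2(b-b_0(\omega)),\qquad 0\le r\le1.$$

### 2.1 Separating the two sources of error

Write $a=2\widehat a-(2\widehat a-a)$. Then (2) gives $T(\widehat Q)\ge2V_N(\widehat a)-V_N(2\widehat a-a)-4/n$. Define the second difference

$$D=V(a)-2V(\widehat a)+V(2\widehat a-a),$$

which is nonnegative by convexity. For any features and similarity, we obtain

$$\begin{aligned}T^\star-T(\widehat Q)&\le D+2(V-V_N)(\widehat a)+(V_N-V)(2\widehat a-a)+4/n,\\ T(\widehat Q)-T^\star&\le(V_N-V)(a).\end{aligned}\tag{3}$$

The term $D$ depends only on the data. Given the data, each difference between $V$ and $V_N$ is evaluated at a fixed function.

## 3 Consistency and optimality guarantees

We state the rates in terms of

$$p=\frac k{k-1},\qquad R=(1+\rho)^{1/(k-1)},\qquad \alpha=\min\Big\{\frac12,\frac1p\Big\},\qquad\beta=\min\Big\{1,p-\frac12\Big\}.$$

For real $n>0$, let

$$\varepsilon(n)=\min\Big\{1,\frac1{\sqrt n}\Psi\Big(\frac{R^2}{\sqrt n}\Big)\Big\},\qquad \Psi(z)=\begin{cases}z^\beta,&z\le1,\\ \sqrt{1+\log z},&z\ge1.\end{cases}$$

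The ratio $\Psi(z)/z$ is nonincreasing, and $\varepsilon(n)\ge\min\{1,1/n\}$. For $k\le3$ we have $\varepsilon(n)\le R^2/n$. Below, $C$ denotes a universal constant, and $C_k,c_k$ denote positive constants depending only on $k$.

**Consistency** Lemma 1 controls the data term in (3), and Lemma 2 controls the feature terms. Together they yield Theorem 1. The proofs are in Sections A.1–A.3.

**Lemma 1** (Error due to the data). *In the random-phase model, $(\mathbb ED^\ell)^{1/\ell}\le C_k\,\varepsilon(n/\ell)$ for every $\ell\ge1$.*

The phase also reduces the bias caused by sampling features.

**Lemma 2** (Error due to sampling features). *Let $g$ be a measurable function with values in $[0,1]$.*

1. *We have $0\le V(g)-\mathbb EV_N(g)\le(R/N)^\alpha$.*
2. *In the random-phase model, if $g$ is a phase function, then $V(g)-\mathbb EV_N(g)\le\frac{\pi p}2(R/N)^{1/p}$.*
3. *With probability at least $1-\delta$, $|V_N(g)-V(g)|\le C\big(R\log(e/\delta)/N\big)^\alpha$.*

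We can now state the main result.

**Theorem 1.** *In the random-phase model, for all $k>1$, $\rho>0$ and $n,N\ge1$,*

$$0\le T^\star-\mathbb ET(\widehat Q)\le C_k\,\varepsilon(n)+\pi p\Big(\frac RN\Big)^{1-1/k}.\tag{4}$$

*Moreover, for $\delta\in(0,1)$ and $\ell=\log(e/\delta)$, with probability at least $1-\delta$,*

$$|T(\widehat Q)-T^\star|\le C_k\,\varepsilon(n/\ell)+C\Big(\frac{R\ell}N\Big)^\alpha.\tag{5}$$

*In particular, for $k=2$ the right side of (5) is at most*

$$C\left(\frac{(1+\rho)^2\log(e/\delta)}n+\sqrt{\frac{(1+\rho)\log(e/\delta)}N}\right).$$

Since $\mathbb EV_N(a)\le T^\star$, inequality (4) also bounds the mean of $V_N(a)-T(\widehat Q)$. This is the nonnegative shortfall relative to the best reweighting of the sampled features.

For arbitrary features, the same decomposition gives the following bound (Section A.4). Its exponents are known from [4, 7], and its data term uses the PAC-Bayesian change of measure. We include it because it sharpens (1) in full generality and is the exact benchmark for Theorem 1.

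**Theorem 2.** *For arbitrary $\phi$, $S$ and $P_0$, and $\ell=\log(e/\delta)$, with probability at least $1-\delta$,*

$$|T(\widehat Q)-T^\star|\le C\sqrt{\frac{\log R+\ell}n}+C\Big(\frac{R\ell}N\Big)^\alpha.$$

**Optimality** A *rule* is any measurable, possibly randomized, choice of $\widetilde Q\in\mathcal P_N$ from the data and the sampled features. It may use knowledge of $P_0$. The next theorem, proved in Section A.5, shows that no rule improves on these rates.

**Theorem 3.** *For each $k>1$ there is $\rho_k$ such that the following holds for all $\rho\ge\rho_k$ and $n,N\ge1$. For each inequality below, there is a frequency distribution on some $\mathbb R^d$ such that every rule satisfies the inequality for some data distribution with labels $\pm1$ and $S_{ij}=y^iy^j$.*

*With features $\cos(\omega^Tx+b)$ and uniform phase,*

$$T^\star-\mathbb ET(\widetilde Q)\ge c_k\min\{1,\ \varepsilon(n)+(R/N)^{1-1/k}\},\tag{6}$$

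$$\mathbb E|T^\star-T(\widetilde Q)|\ge c_k\min\{1,\ \varepsilon(n)+(R/N)^\alpha\}.\tag{7}$$

*With features $\cos(\omega^Tx)$,*

$$T^\star-\mathbb ET(\widetilde Q)\ge c_k\min\big\{1,\ \sqrt{(\log R)/n}+(R/N)^\alpha\big\}.\tag{8}$$

Inequality (6) matches (4). Inequalities (7) and (8) match (5) and Theorem 2 after integration over $\delta$, using $\varepsilon(n/\ell)\le\ell\,\varepsilon(n)$.

## 4 Comparison of rates

Table 1 lists the minimax rates of the expected shortfall $T^\star-\mathbb ET(\widetilde Q)$. The estimator of [12] attains all of them.

**Table 1:** Minimax rates for $\rho\ge\rho_k$, $n\ge R^4$ and $N\ge R$

| Features | Order | Data term | Feature term |
|---|---|---|---|
| Arbitrary | $k>1$ | $\sqrt{(\log R)/n}$ | $(R/N)^{\min\{1/2,\,1-1/k\}}$ |
| Random phase | $1<k\le3$ | $R^2/n$ | $(R/N)^{1-1/k}$ |
| Random phase | $k>3$ | $R^{\frac{k+1}{k-1}}\,n^{-\frac{3k-1}{4k-4}}$ | $(R/N)^{1-1/k}$ |

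For $n<R^4$, the random-phase data term is of order $\min\{1,\sqrt{\log(eR^4/n)/n}\}$. The fast regime therefore begins at $n\asymp R^4$.

Consider a fixed radius and a target error $\epsilon$. The bound (1) calls for order $\epsilon^{-2}$ examples and at least order $\epsilon^{-4}$ feature evaluations. With $k=2$, Theorem 1 needs $O(\epsilon^{-1})$ examples and $nN=O(\epsilon^{-3})$ evaluations. With $k=3$, an expected shortfall of $\epsilon$ needs only $O(\epsilon^{-5/2})$ evaluations.

## 5 Conclusion

Kernel alignment with random Fourier features converges faster than uniform deviation bounds suggest, with no change to the algorithm and no assumption on the data distribution. The rates are minimax optimal, and the exponent in $n$ changes at $k=3$.

Our guarantees concern alignment, and do not address the risk of a classifier trained afterwards. The lower bounds use discrete frequency distributions and radii above a constant. Exact rates for a prescribed frequency distribution, or as $\rho\to0$, are not determined here.

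## A Proofs of major results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $k$. We write $u_\pm=\max\{\pm u,0\}$, and norms of functions of $w$ are taken under $P_0$. The constraints defining $\mathcal P$ and $\mathcal P_N$ are equivalent to

$$\|dQ/dP_0\|_k\le R^{1/p}\qquad\text{and}\qquad\Big(\sum_mq_m^k\Big)^{1/k}\le(R/N)^{1/p}.$$

We need three technical lemmas, proved in Section B. The first collects the consequences of the uniform phase.

**Lemma 3.** *Let $g$ be a phase function and $G(t)=P_0(g>t)$. Then $G$ is absolutely continuous on $[0,\infty)$, and:*

- *(a) $P_0(s\le g\le t)\le\sqrt{(t-s)/t}$ for $0<s<t$;*
- *(b) $P_0[(g-t)^{-1/2}\mathbf 1\{g>t\}]\le t^{-1/2}$ for $t>0$;*
- *(c) $-G'(t)\ge\frac2\pi G(t)$ for almost every $t>0$.*

The second is the standard duality for power divergences [4, 12], with an additional estimate for phase functions. Call $(\eta,\Delta)\in\mathbb R\times(0,\infty)$ a *dual pair* for $g$ if $U=(g-\eta)/\Delta$ satisfies

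$$P_0[U_+^{p-1}]=P_0[U_+^p]=1/R.$$

**Lemma 4.** *For bounded $g$, $\eta\in\mathbb R$ and $\Delta>0$,*

$$V(g)\le\eta+R^{1/p}\|(g-\eta)_+\|_p\le\eta+\frac\Delta k+\frac R{p\Delta^{p-1}}P_0[(g-\eta)_+^p].\tag{9}$$

*The same holds for $V_N$, with the empirical measure of the features in place of $P_0$.*

*If $(\eta,\Delta)$ is a dual pair, then $L^\star=RU_+^{p-1}$ is the density of an element of $\mathcal P$, and $V(g)=P_0[L^\star g]=\eta+\Delta$.*

*Every phase function that is not almost surely zero has a dual pair, and it satisfies $\eta\le2^{2p+1}R^2\Delta$.*

The third is a form of inequality (11) of [12].

**Lemma 5.** *If $\widetilde Q$ is a random element of $\mathcal P_N$, then its mean $\mathbb E\widetilde Q$ belongs to $\mathcal P$.*

### A.1 Proof of Lemma 1

Put $\nu=\ell/n$, and write $\|\xi\|_{(\ell)}=(\mathbb E|\xi|^\ell)^{1/\ell}$ for moments over the data. Since $D\le3$, we may assume $\varepsilon(n/\ell)<1$, which implies $\nu<1$. If $a=0$ almost surely, then $D=0$. Otherwise, take a dual pair $(\eta,\Delta)$ for $a$, with density $L^\star$. Note that $\eta<V(a)\le1$.

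**Rescaling** Define

$$\bar\eta=\max\{\eta,\nu\},\quad \tau=\sqrt{\bar\eta\nu}\in[\nu,\sqrt\nu],\quad\gamma=\sqrt{\nu/\tau}=\sqrt{\tau/\bar\eta}\le1,\quad z=R^2\gamma^2,$$

$$J=\frac{a-\eta}\tau,\qquad H=\frac{2(\widehat a-a)}\tau,\qquad\kappa=R(\tau/\Delta)^{p-1}.$$

Here $\tau$ is the scale of the noise in scores near the threshold $\eta$. The definition of a dual pair gives

$$L^\star=\kappa J_+^{p-1},\qquad\kappa P_0[J_+^{p-1}]=1,\qquad\kappa P_0[J_+^p]=\Delta/\tau.\tag{10}$$

We have $V(\widehat a)\ge V(a)+P_0[L^\star(\widehat a-a)]$ and $2\widehat a-a=\eta+\tau(J+H)$. Therefore

$$D/\tau\le V(J+H)-\Delta/\tau-P_0[L^\star H].\tag{11}$$

Applying (9) with parameters $(0,\Delta/\tau)$ and using (10), we get, for every bounded $g$,

$$V(g)\le\Delta/\tau+\frac\kappa pP_0[g_+^p-J_+^p].\tag{12}$$

**Mass near the threshold** For $v\ge1$ we have $P_0(|J|\le v)\le\gamma\sqrt{2v}$. This is trivial if $v\tau\ge\bar\eta$. Otherwise $\bar\eta>v\tau\ge\nu$, so $\bar\eta=\eta$, and Lemma 3(a) applies to $[\eta-v\tau,\eta+v\tau]$. Summing over dyadic ranges of $|J|$ yields

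$$P_0[(1+|J|)^{-1}]\lesssim\gamma.\tag{13}$$

**Size of the noise** Let $\zeta=(\widehat\mu-\mu)/\sqrt\nu$. For each $w$, Hoeffding's inequality gives

$$\mathbb P(|\zeta|>t)\le2\exp(-\ell t^2/2).\tag{14}$$

Hence, for each $m\ge1$, $\||\zeta|^m\|_{(\ell)}$ is bounded by a constant depending only on $m$. Next, $|\widehat a-a|\le2\sqrt{a\nu}\,|\zeta|+\nu\zeta^2$ and $a\le\bar\eta+\tau J_+$. Thus

$$|H|\le4(1+\gamma\sqrt{J_+})|\zeta|+2\gamma^2\zeta^2.\tag{15}$$

Let $B(u,h)=(u+h)_+^p-u_+^p-pu_+^{p-1}h\ge0$. We claim that, for each $w$,

$$\|B(J,H)\|_{(\ell)}\lesssim\begin{cases}(1+|J|)^{-1},&J\le1,\\ J^{p-2}+\gamma^2J^{p-1},&J>1.\end{cases}\tag{16}$$

For $u\le1$ we have $B(u,h)\lesssim(1+|h|)^{p+1}/(1+|u|)$. This is immediate for $0<u\le1$. For $u\le0$ it follows from $B(u,h)\le|h|^p\mathbf 1\{|h|>|u|\}$. Together with (15), this proves the first case.

For $u>1$, put $t=h/u$. Then $B(u,h)=u^pB(1,t)\lesssim u^p(t^2+|t|^{p+2})$, by Taylor's theorem for $|t|\le1/2$ and directly otherwise. By (15),

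$$|H|/J\le\frac{1+\gamma\sqrt J}{J}\,(4|\zeta|+2\zeta^2),$$

and the deterministic prefactor is at most 2. So $\|B(J,H)\|_{(\ell)}\lesssim J^{p-2}(1+\gamma\sqrt J)^2$, which proves the second case.

Below we integrate pointwise bounds using Minkowski's inequality, $\|P_0[\xi]\|_{(\ell)}\le P_0[\|\xi\|_{(\ell)}]$. No independence between different values of $w$ is required.

**The case $z\le1$** Combining (11) with (12) for $g=J+H$ gives

$$D/\tau\le\frac\kappa pP_0[B(J,H)].$$

Since $\gamma\le1/R<1$, we have $\bar\eta=\eta>0$. Lemma 4 then gives $\tau/\Delta\lesssim R^2\tau/\eta=z$, so $\kappa\gamma\lesssim z^{p-1/2}$. Lemma 3(b) gives $P_0[J^{-1/2}\mathbf 1\{J>0\}]\le\gamma$. Treating $J\le1/z$ and $J>1/z$ separately shows that

$$J^{p-2}\le z^{-(p-3/2)_+}J^{-1/2}+zJ^{p-1}\qquad\text{for }J>1.$$

With (10), (13) and (16), these estimates give

$$\|D\|_{(\ell)}/\tau\lesssim\kappa\gamma\,z^{-(p-3/2)_+}+z+\gamma^2\lesssim z^\beta.$$

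**The case $z>1$** Set $A=\{J>1\}$, $\lambda=\sqrt{2\log z}$ and $s=8\lambda+2\gamma^2\lambda^2$. Pointwise, $J+H\le g_1+s+g_2$, where

$$g_1=J_++H\mathbf 1_A,\qquad g_2=(|H|-s-J_-)_+\mathbf 1_{A^c}.$$

The functional $V$ is monotone and subadditive. Bound $V(g_1)$ by (12), and $V(g_2)$ by the first inequality of (9) with threshold zero. Then (11) gives

$$D/\tau\le P_0[L^\star|H|\mathbf 1_{A^c}]+\frac\kappa pP_0[B(J,H)\mathbf 1_A]+s+\big(R\,P_0[g_2^p]\big)^{1/p}.\tag{17}$$

By (10), (15) and (16), the first two terms have $\|\cdot\|_{(\ell)}$-norm $\lesssim1$.

For the last term, let $H'=(8|\zeta|+2\zeta^2)\mathbf 1\{|\zeta|>\lambda\}$. On $A^c$ we have $|H|\le s+H'$ and $1+|J|\le2(1+J_-)$. Hence

$$g_2^p\le (H')^p\,\mathbf 1\{H'>J_-\}\mathbf 1_{A^c}\le\frac{2(H')^p(1+H')}{1+|J|}.$$

Cauchy–Schwarz and (14) give

$$\|(H')^p(1+H')\|_{(\ell)}\lesssim\mathbb P(|\zeta|>\lambda)^{1/(2\ell)}\lesssim z^{-1/2}.$$

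By (13), it follows that $\|R\,P_0[g_2^p]\|_{(\ell)}\lesssim R\gamma/\sqrt z=1$. By Jensen's inequality, the last term of (17) also has norm $\lesssim1$. Therefore $\|D\|_{(\ell)}\lesssim\tau\sqrt{1+\log z}+\nu\log z$.

**Removing the dependence on $\eta$** Since $z\le R^2$, both cases give

$$\|D\|_{(\ell)}\lesssim\tau\Psi(z)+\nu\log R.$$

Put $z_0=R^2\sqrt\nu$, so that $\varepsilon(n/\ell)=\sqrt\nu\,\Psi(z_0)<1$. We have $z=R^2\nu/\tau\ge z_0$, and $\Psi(z)/z$ is nonincreasing. Thus

$$\tau\Psi(z)=R^2\nu\,\Psi(z)/z\le\sqrt\nu\,\Psi(z_0)=\varepsilon(n/\ell).$$

If $z_0\le1$, then $\nu\log R\le\sqrt\nu\,z_0\le\varepsilon(n/\ell)$. If $z_0>1$, then

$$2\nu\log R=\nu\log z_0+\nu\log(1/\sqrt\nu)\le\varepsilon(n/\ell)^2+\sqrt\nu\le2\varepsilon(n/\ell).$$

This proves the lemma. ∎

### A.2 Proof of Lemma 2

Lemma 5, applied to a maximizer, gives $\mathbb EV_N(g)\le V(g)$.

For the other direction, fix $Q\in\mathcal P$. Let $L^\downarrow$ be the nonincreasing rearrangement of its density on $(0,1)$, and let $\Lambda(u)=\int_0^uL^\downarrow$. The function $\Lambda$ is concave and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$. Every event $A$ satisfies $Q(A)\le\Lambda(P_0(A))$. By Hölder's inequality,

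$$\Lambda(u)\le\min\{1,(Ru)^{1/p}\}.$$

Order the sampled features by decreasing value of $g$, and give the $m$-th one weight $\Lambda(m/N)-\Lambda((m-1)/N)$. These weights are feasible by Jensen's inequality. They assign mass $\Lambda(G_N(t))$ to $\{g>t\}$, where $G_N(t)$ is the fraction of sampled features in that set. With $G(t)=P_0(g>t)$, integration over $t$ gives

$$Q[g]-\mathbb EV_N(g)\le\int_0^1\Gamma(G(t))\,dt,\qquad\Gamma(u)=\Lambda(u)-\mathbb E\Lambda\Big(\frac{\mathrm{Bin}(N,u)}N\Big).\tag{18}$$

Here $\Gamma\ge0$ by concavity, and $\Gamma(0)=0$.

**Part 1** For $u>0$ we have $\Lambda(v)\ge\Lambda(u)\min\{1,v/u\}$. The binomial variance then gives

$$\Gamma(u)\le\min\{1,(Ru)^{1/p}\}\min\{1,(Nu)^{-1/2}\}\le(Ru)^\alpha(Nu)^{-\alpha}=(R/N)^\alpha.$$

Take the supremum over $Q$ in (18).

**Part 2** By Lemma 3(c) and the substitution $u=G(t)$, the integral in (18) is at most $\frac\pi2\int_0^1\Gamma(u)\,du/u$. The identity $\binom Nm\int_0^1u^{m-1}(1-u)^{N-m}du=1/m$ gives

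$$\int_0^1\frac{\Gamma(u)}u\,du=\int_0^1\frac{\Lambda(u)}u\,du-\sum_{m=1}^N\frac{\Lambda(m/N)}m\le\int_0^{1/N}\frac{\Lambda(u)}u\,du\le p\Big(\frac RN\Big)^{1/p}.$$

The first inequality holds because $\Lambda(u)/u$ is nonincreasing. For $m<N$, the $m$-th summand therefore dominates the integral over $[m/N,(m+1)/N]$. Again take the supremum over $Q$.

**Part 3** The function $F(v)=\max_q q^Tv$, with the maximum over feasible weights, is convex on $[0,1]^N$. It satisfies

$$|F(v)-F(v')|\le\big(R\|v-v'\|_2^2/N\big)^\alpha.$$

For $k\ge2$, this follows from $\sum q_m^2\le(\sum q_m^k)^{1/(k-1)}\le R/N$. For $k<2$, it follows from Hölder's inequality and $|v_m-v'_m|^p\le|v_m-v'_m|^2$.

Talagrand's inequality [13] states that if $v\in[0,1]^N$ has independent coordinates and $A\subset[0,1]^N$ is convex, then

$$\mathbb P(v\in A)\,\mathbb P(\mathrm{dist}(v,A)\ge t)\le\exp(-t^2/4),$$

where the distance is Euclidean. Let $M$ be a median of $V_N(g)$ and let $u=(Rt^2/N)^\alpha$. Applying the inequality to $\{F\le M\}$ and $\{F\le M-u\}$ gives

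$$\mathbb P(|V_N(g)-M|\ge u)\le4\exp(-t^2/4).$$

Integration yields $|\mathbb EV_N(g)-M|\le C(R/N)^\alpha$. Part 1 completes the proof. ∎

### A.3 Proof of Theorem 1

Condition on the data. The functions $a$, $\widehat a$ and $2\widehat a-a$ take values in $[-3,3]$, so parts 1 and 3 of Lemma 2 apply after an affine rescaling. Part 2 applies directly to the phase function $\widehat a$. Taking expectations in (3) gives

$$0\le T^\star-\mathbb ET(\widehat Q)\le\mathbb ED+\pi p(R/N)^{1/p}+4/n.$$

Lemma 1 with $\ell=1$, together with $\varepsilon(n)\ge1/n$, gives (4).

For (5), Markov's inequality gives $\mathbb P(D>e\|D\|_{(\ell)})\le e^{-\ell}=\delta/e$. Apply part 3 of Lemma 2 to each of the three functions with failure probability $\delta/5$. A union bound in (3), with Lemma 1, finishes the proof. ∎

### A.4 Proof of Theorem 2

The feature terms in (3) are bounded as in the proof of (5). It remains to control

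$$D\le2\sup_{Q\in\mathcal P}|Q[\widehat a-a]|.$$

Let $\xi=\widehat a-\mathbb E\widehat a$, and note that $|\mathbb E\widehat a-a|\le2/n$. Changing one observation changes $\widehat a(w)$ by at most $4/n$. As in [12, Lemma 6], $\xi(w)$ is therefore sub-Gaussian with variance proxy $4/n$. Hence $\mathbb E\exp(n\xi(w)^2/16)\le\sqrt2$.

If $Q\in\mathcal P$ has density $L$, Jensen's inequality gives $\mathrm{KL}(Q\|P_0)\le\frac1{k-1}\log Q[L^{k-1}]\le\log R$. The change-of-measure inequality $Q[g]\le\mathrm{KL}(Q\|P_0)+\log P_0[\exp g]$ (see [2]) now yields

$$\frac n{16}\sup_{Q\in\mathcal P}Q[\xi]^2\le\log R+\log P_0[\exp(n\xi^2/16)].$$

By Markov's inequality, the last term is at most $\ell+\log\sqrt2$ with probability at least $1-\delta/e$. The same union bound as before proves the theorem. ∎

### A.5 Proof of Theorem 3

It suffices to prove a lower bound for each term separately and then use the instance for the larger term. We take $\rho_k$ large enough for each step below.

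**The instances** Let $x\in\{0,1\}^d$, and use the frequencies $\omega_j=\pi\mathbf e_j$, where $\mathbf e_j$ is the $j$-th basis vector. Then $\phi(x,(\omega_j,b))=(-1)^{x_j}\cos b$. The case without a phase corresponds to $b=0$.

For $r\in[0,1]^d$, let $Y$ be a uniform sign. Let the variables $Y(-1)^{X_j}$ be signs with means $r_j$, independent of each other and of $Y$. This gives $a(\omega_j,b)=r_j^2\cos^2b$. Bounding KL by $\chi^2$ in each coordinate, the laws $\mathbb P_r$ of the sample satisfy

$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})\le3n\|r-r'\|_2^2\qquad\text{for }r'\in[0,3/4]^d.\tag{19}$$

We use the following calibration twice. With probability $\theta$, draw the frequency from a specified *active* distribution. Otherwise use an extra frequency with $r_j=0$. Put $\eta=1/4$, and let $M_t$ be the mean of $(a-\eta)_+^t$ given that the frequency is active. Substitution shows that $(\eta,\Delta)$ is a dual pair for $a$ when

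$$\Delta=\frac{M_p}{M_{p-1}},\qquad\theta=\frac{M_p^{p-1}}{R\,M_{p-1}^p}\le1.\tag{20}$$

**The feature term $(R/N)^{1/p}$** This construction works with or without the phase. Take $r=(1,0)$, and give $\omega_1$ probability $\theta=\epsilon/\max\{N,R\}$, where $\epsilon=8^{-k}$. Put $u=\min\{1,R/N\}^{1/p}$. Each feasible weight is at most $u$, so $\mathbb EV_N(a)\le uN\theta\le\epsilon u$.

Let $t=\frac12(R\theta)^{1/p}=\frac12\epsilon^{1/p}u$. The density $1-t+t\mathbf 1\{\omega=\omega_1\}/\theta$ has $k$-norm at most $1+R^{1/p}/2$, which is at most $R^{1/p}$ for large $\rho$. Hence $T^\star\ge t/2=2\epsilon u$. Every rule therefore has expected shortfall at least $\epsilon u$.

**The feature term $(R/N)^{1/2}$** The preceding bound covers $N<R$, so assume $N\ge R$. Use (20) with a single active frequency having $r_1=1$. With or without the phase, $\Delta\asymp1$ and $\theta\asymp1/R$.

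The variable $U_+^p=((a-\eta)_+/\Delta)^p$ is $\lesssim1$ and has mean $1/R$. Its variance is $\asymp1/R$ for large $\rho$. The centered sum $\Sigma=\sum_m(U_+^p(w^m)-1/R)$ therefore satisfies $\mathbb E\Sigma^2\asymp N/R$ and $\mathbb E\Sigma^4\lesssim(N/R)^2$. By Hölder's inequality,

$$2\,\mathbb E\Sigma_-=\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\gtrsim\sqrt{N/R}.$$

The empirical form of (9) gives $V_N(a)\le T^\star+R\Delta\Sigma/(pN)$. Thus

$$\mathbb E(T^\star-T(\widetilde Q))_+\gtrsim\sqrt{R/N},$$

as required for (7). Without the phase, $\Delta=3/4$ and $T^\star=1\ge T(\widetilde Q)$. The positive part can then be dropped, as required for (8).

**The data term for large radii** Let $z=R^2/\sqrt n$. Take $d$ equally likely frequencies, with $16\le d\le R$. Under hypothesis $j$, set

$$r=\tfrac12\mathbf 1+h\mathbf e_j,\qquad h=\tfrac14\min\{1,\sqrt{(\log d)/n}\}.$$

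By (19), the mutual information between a uniform index $j$ and the sample is at most $\frac3{16}\log d$. Estimate $j$ by drawing a frequency from $\widetilde Q$. By Fano's inequality, the average success probability is at most $\frac3{16}+\frac{\log2}{\log d}<\frac12$. Under some hypothesis, therefore,

$$\mathbb ET(\widetilde Q)\le(\tfrac12+h)^2-h/2.$$

Without the phase, choose $d=\lfloor R\rfloor$. The point mass at $\omega_j$ is feasible, so $T^\star=(\frac12+h)^2$. This completes the proof of (8).

With the phase, suppose $z\ge2^{16}$ and choose $d=\lfloor z^{1/4}\rfloor$. The set

$$\{\omega=\omega_j,\ \mathrm{dist}(b,\pi\mathbb Z)\le\pi d/(2R)\}$$

has probability $1/R$, so conditioning $P_0$ on it is feasible. Hence $T^\star\ge(\frac12+h)^2-(\pi d/2R)^2$. Moreover,

$$\Big(\frac{\pi d}{2R}\Big)^2\le\frac{\pi^2}{4\sqrt{zn}}\le\frac1{16\sqrt n}\le\frac h4.$$

The expected shortfall is thus at least $h/4\gtrsim\varepsilon(n)$.

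**The data term in the fast regime** It remains to treat the random-phase model with $z<2^{16}$. Let $c_0\ge1$ be a constant chosen below, and set

$$\sigma=\frac{c_0}{R^2},\qquad h=\frac{2^{-17}}{\sqrt n}\le\frac\sigma2,\qquad u=\begin{cases}\sigma,&k\le3,\\0,&k>3.\end{cases}$$

Use three equally likely active frequencies with $r_j^2=(1+s_j)/4$. The two hypotheses are

$$(s_1,s_2,s_3)=(\sigma,\ u\pm h,\ u\mp h).$$

For $t\in\{p-1,p\}$, define $m_t(s)=\mathbb E_b\big(s-(1+s)\sin^2b\big)_+^t$, so that $M_t=\frac{4^{-t}}3\sum_jm_t(s_j)$. We have $m_t(s)=0$ for $s\le0$. For $0<s\le1$ we have $m_t(s)\asymp s^{t+1/2}$. Indeed, the integrand is at most $s^t\mathbf 1\{\sin^2b\le s\}$ and at least $(s/2)^t\mathbf 1\{\sin^2b\le s/4\}$.

Provided $\sigma\le1/2$, it follows that $M_t\asymp\sigma^{t+1/2}$, with constants independent of $c_0$. In (20), this gives $\Delta\asymp\sigma$ and $\theta\asymp c_0^{-1/2}$. Choose $c_0$, depending only on $k$, so that $\theta\le1$. Then choose $\rho_k$ so that $\sigma\le1/2$. By symmetry, the two hypotheses share $P_0$, the dual pair, and the value $T^\star=\eta+\Delta$.

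Let $\bar a$ be the average of the two scores. It corresponds to $(s_1,s_2,s_3)=(\sigma,u,u)$; write $\bar M_p$ for its active moment. Applying (9) to $\bar a$ with the common dual pair gives

$$T^\star-V(\bar a)\ge\frac\Delta p\cdot\frac{M_p-\bar M_p}{M_p}\gtrsim\sigma^{1/2-p}\,\Xi,\qquad\Xi=m_p(u+h)+m_p(u-h)-2m_p(u).$$

If $k>3$, then $\Xi=m_p(h)\asymp h^{p+1/2}$.

If $k\le3$, the integrand of $m_p$ is convex in $s$, so we may bound $\Xi$ below by restricting to $\{\sin^2b\le\sigma/8\}$. This event has probability $\gtrsim\sqrt\sigma$. On it, for $|s-\sigma|\le h$, the quantity $s-(1+s)\sin^2b$ lies in $[\sigma/4,3\sigma/2]$. The second derivative of the integrand is then $\gtrsim\sigma^{p-2}$. Hence $\Xi\gtrsim h^2\sigma^{p-3/2}$.

In both cases,

$$T^\star-V(\bar a)\gtrsim h(h/\sigma)^\beta\asymp z^\beta/\sqrt n\gtrsim\varepsilon(n).$$

Finally, replace $\widetilde Q$ by its conditional mean given the data. This preserves the expected alignment and, by Lemma 5, gives an element of $\mathcal P$. For any element of $\mathcal P$, the shortfalls under the two hypotheses are nonnegative and sum to at least $2(T^\star-V(\bar a))$.

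By (19), the two sample laws have KL divergence at most $6nh^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating against the minimum of the two laws shows that the expected shortfalls sum to at least $T^\star-V(\bar a)\gtrsim\varepsilon(n)$. This completes the proof of (6) and (7). ∎

## B Technical lemmas

### B.1 Proof of Lemma 3

It suffices to argue conditionally on $\omega$, and the case $r=0$ is trivial. For $r>0$, the variable $g$ has density $1/(\pi\sqrt{v(r^2-v)})$ on $(0,r^2)$. This gives absolute continuity.

For (a), the probability is zero if $r^2\le s$. If $s<r^2\le t$, it equals

$$\frac2\pi\arcsin\sqrt{1-s/r^2}\le\sqrt{1-s/t}.$$

If $r^2\ge t$, the density on $(s,t)$ decreases with $r$, so the bound for $r^2=t$ applies.

For (b), when $r^2>t$ the conditional expectation is at most

$$\frac1{\pi\sqrt t}\int_t^{r^2}\frac{dv}{\sqrt{(v-t)(r^2-v)}}=\frac1{\sqrt t}.$$

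It vanishes otherwise.

For (c), the conditional density at $t$ is at least $\frac2\pi\mathbf 1\{t<r^2\}$, because $\sqrt{t(r^2-t)}\le1/2$. Also $\mathbf 1\{t<r^2\}\ge P_0(g>t\mid\omega)$. ∎

### B.2 Proof of Lemma 4

Any feasible density $L$ satisfies $P_0[Lg]\le\eta+P_0[L(g-\eta)_+]$. Hölder's inequality gives the first bound in (9). Young's inequality $v\le\Delta/k+v^p/(p\Delta^{p-1})$ gives the second. The empirical case is identical.

For a dual pair, $P_0[L^\star]=1$ and $P_0[(L^\star)^k]=R^kP_0[U_+^p]=1+\rho$. Thus $L^\star$ is feasible. It attains $P_0[L^\star g]=\eta+\Delta$, which equals the upper bound (9).

Now let $g$ be a phase function with essential supremum $M>0$, and define

$$F(\eta)=\eta+R^{1/p}\|(g-\eta)_+\|_p.$$

This function is continuous. Since $R>1$, it tends to infinity as $\eta\to\pm\infty$. We have $F\ge M$ on $[M,\infty)$. By Lemma 3, $G(\eta)\to0$ as $\eta\uparrow M$. Hence, for $\eta$ slightly below $M$,

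$$F(\eta)\le\eta+(M-\eta)(RG(\eta))^{1/p}<M.$$

So $F$ has a minimizer $\eta<M$, where it is differentiable. Set $\Delta=R^{1/p}\|(g-\eta)_+\|_p$. Then $P_0[U_+^p]=1/R$ by definition, and $F'(\eta)=0$ gives $P_0[U_+^{p-1}]=1/R$.

The bound on $\eta$ is trivial if $\eta\le0$. Otherwise, integrate

$$U_+^{p-1}\le2^{p-1}\mathbf 1\{0<U\le2\}+\tfrac12U_+^p$$

and apply Lemma 3(a). This gives

$$\frac1{2R}\le2^{p-1}P_0(\eta\le g\le\eta+2\Delta)\le2^{p-1}\sqrt{2\Delta/\eta},$$

which rearranges to $\eta\le2^{2p+1}R^2\Delta$. ∎

### B.3 Proof of Lemma 5

For bounded $g\ge0$, the Hölder and Jensen inequalities give

$$\mathbb E\widetilde Q[g]\le R^{1/p}\,\mathbb E\Big(\frac1N\sum_mg(w^m)^p\Big)^{1/p}\le R^{1/p}\|g\|_p.$$

The probability measure $\mathbb E\widetilde Q$ is therefore absolutely continuous with respect to $P_0$. By the duality of $L^p$ and $L^k$, its density has $k$-norm at most $R^{1/p}$. ∎
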